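\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\waug}{\mathbf{w}_{\mathrm{aug}}}
\newcommand{\WPS}{\mathcal{W}\mathcal{P}\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title[Restricted Isometry for Affine Graph Dynamics]
{An Elementary Proof of the Restricted Isometry Property for Affine Graph Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bandlimited graph signals; Dynamical sampling; Restricted isometry property; Matrix Chernoff bound.}
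\subjclass[2020]{94A20, 94A12, 60B20}

\begin{document}

\begin{abstract}
This paper concerns random space-time sampling of a graph signal driven by a constant source, when the source and the initial state are unknown and bandlimited. Gong and Huang proved that the sampling operator has the Restricted Isometry Property (RIP) once the number of samples exceeds a threshold set by a weighted coherence. Their proof invokes Tropp's matrix Chernoff bound, which rests on Lieb's concavity theorem. We give a short proof from first principles, for both sampling regimes and with the same constants. It uses neither Lieb's theorem nor the Golden--Thompson inequality. The key point is that $f(u)=\tr e^{H+uZ}$ satisfies $0\le f''\le f'$ when $0\preceq Z\preceq I$. These two inequalities allow the random samples to be replaced by their means, one at a time.
\end{abstract}

\maketitle

\section{Introduction}
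In dynamical sampling, a signal changes in time according to a known law, and repeated observations are used to make up for a shortage of sensors. The subject goes back to Lu and Vetterli \cite{LV} and Aldroubi et al.~\cite{ACMT,ADK}. Gong and Huang \cite{GH} study it for the affine system
\begin{equation}\label{model}
\bx_{t+1}=A\bx_t+\bw
\end{equation}
on a graph with $n$ nodes. The operator $A$ is given, while $\bx_0$ and $\bw$ are unknown combinations of the first $k$ Laplacian eigenvectors. At the times $t=0,\dots,s-1$ the state is read at random nodes, chosen in one of two ways:
\begin{enumerate}
\item[(i)] \textbf{Regime 1:} one list of nodes is drawn and is used at every time;
\item[(ii)] \textbf{Regime 2:} a fresh, independent list is drawn at every time.
\end{enumerate}
Their main result \cite[Theorem 4]{GH} says how many samples make the weighted energy of the observations comparable to $\|\bx_0\|^2+\|\bw\|^2$, for all bandlimited pairs at once. Their reconstruction guarantees are deduced from it.

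The difficulty of this theorem lies in controlling a sum of independent random matrices. Our objective is to do this directly, without quoting a concentration theorem or a trace inequality. The argument comes down to one line. If $H$ is a fixed symmetric matrix, $Z$ is random with $0\preceq Z\preceq I$, and $u\in\R$, then
\begin{equation}\label{swap}
\E\tr e^{H+uZ}\ \le\ \tr e^H+(e^u-1)\tr\big((\E Z)e^H\big)\ \le\ \tr e^{H+(e^u-1)\E Z}.
\end{equation}
The first inequality takes $Z$ out of the exponent so that it can be averaged. The second puts its mean back in, so that the step can be repeated. Both come from the same second derivative.

\subsection{Related work}
\subsubsection{Random sampling of bandlimited graph signals}
Puy et al.~\cite{PTGV} introduce a weighted coherence and prove an RIP for static signals. Huang et al.~\cite{HNT} treat space-time samples of the system without a source, and \cite{GH} adds the source. The proof in \cite{GH} writes the sampled Gram matrix as a sum of independent positive semidefinite matrices and applies \cite[Theorem 1.1]{Tropp12}. We keep this decomposition, along with most of the notation of \cite{GH}.

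\subsubsection{Matrix concentration}
Ahlswede and Winter \cite{AW} introduce the trace exponential method and use the Golden--Thompson inequality to treat identically distributed summands. This covers regime 1. Their method estimates each summand separately by an extreme eigenvalue, and it gives no lower bound in regime 2, where the mean of every summand is singular. Tropp \cite{Tropp12} obtains the Chernoff bound for general independent summands from Lieb's theorem \cite{Lieb} that $X\mapsto\tr\exp(H+\log X)$ is concave, together with the operator monotonicity of the logarithm.

Several arguments avoid Lieb's theorem. Oliveira \cite{Oliveira} derives a martingale inequality from Golden--Thompson; applied directly here, it gives $8+4\delta$ in place of the constant $3$ in \eqref{samples}. Kaufman et al.~\cite{KKS} combine Golden--Thompson with an induction that carries an arbitrary matrix $H$ in the exponent. Mackey et al.~\cite{MJCFT} obtain Hoeffding and Bernstein inequalities from exchangeable pairs and a mean value trace inequality. Recently, Tropp \cite{Tropp26} has combined Lindeberg's method of replacing one summand at a time with Stahl's theorem to prove Gaussian comparison results.

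\subsubsection{Inequalities for the trace exponential}
The separate ingredients of our proof are known. The bound \eqref{second} on the second derivative is a case of Juditsky and Nemirovski \cite[Proposition 3.1]{JN}; see also Nesterov \cite{Nesterov}. Integrating a bound of one derivative by the previous one is familiar from Bach's work on self-concordance \cite{Bach}. Inequality \eqref{lower} is Klein's inequality. Inequality \eqref{upper} is the usual step in the analysis of matrix multiplicative weights \cite{AK,TRW}, where it is derived from Golden--Thompson. Normalizing a random matrix by its mean is also standard \cite{AW,SS}. What we contribute is the combination \eqref{swap}, with both halves read off from \eqref{second}. We are not aware of an earlier proof along these lines.

\subsection{Summary of contributions}
\begin{itemize}
\item A self-contained proof: We prove \cite[Theorem 4]{GH} from the spectral theorem, calculus in one variable and Markov's inequality. No cited result is used in the proof.
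\item One argument for all cases: The two regimes and the two sides of the RIP are handled together. The block structure of the dynamics never has to be analyzed.
\item No loss of strength: The sample sizes and the failure probability are exactly those of \cite{GH}. The proof gives the slightly stronger conclusion that the energy of every trajectory is preserved up to a factor $1\pm\delta$.
\end{itemize}
The results are stated in Section~\ref{sec:main} and proved in Appendix~\ref{sec:proofs}.

\section{Preliminaries, setting and notation}
\subsection{Bandlimited signals}
Let $L=U\Theta U^\top$ be the normalized Laplacian of an undirected weighted graph on $n$ nodes, with $U$ orthogonal and $\Theta$ diagonal with nondecreasing entries. Write $U_k\in\R^{n\times k}$ for the first $k$ columns of $U$. The vectors in $\operatorname{span}(U_k)$ are called \emph{$k$-bandlimited}.

\subsection{Problem setting}
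In \eqref{model}, let $A=U\Lambda U^\top$ with $\Lambda$ real and diagonal, and let $\bx_0$ and $\bw$ be $k$-bandlimited. Thus
\[
\waug:=\begin{bmatrix}\bx_0\\ \bw\end{bmatrix}=\widetilde U_k\bv,
\qquad
\widetilde U_k:=\begin{bmatrix}U_k&\mathbf 0\\ \mathbf 0&U_k\end{bmatrix},
\]
for a unique $\bv\in\R^{2k}$, and $\|\waug\|=\|\bv\|$. If $\Lambda_k$ is the leading $k\times k$ block of $\Lambda$, iterating \eqref{model} gives
\[
\bx_t=T_t\bv,\qquad T_t:=U_k\begin{bmatrix}\Lambda_k^t&\ \sum_{j=0}^{t-1}\Lambda_k^j\end{bmatrix}\in\R^{n\times 2k}.
\]
The system is observed at the times $0,\dots,s-1$, where $s\ge2$.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\be_\ell$ is the $\ell$th standard basis vector of $\R^n$. The Euclidean norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. All matrices are real. For symmetric matrices, $X\preceq X'$ means that $X'-X$ is positive semidefinite.

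\section{Random space-time sampling of $k$-bandlimited signals}\label{sec:main}
\subsection{Stable embedding via the full trajectory}
Let $\pi_{A,s}(\waug)\in\R^{sn}$ be the vector obtained by stacking $\bx_0,\dots,\bx_{s-1}$. Put
\[
G_{t,\ell}:=T_t^\top\be_\ell\be_\ell^\top T_t\succeq0,
\qquad
Y:=\sum_{t=0}^{s-1}\sum_{\ell=1}^nG_{t,\ell}=\sum_{t=0}^{s-1}T_t^\top T_t,
\]
so that $\bv^\top G_{t,\ell}\bv=\bx_t(\ell)^2$ and $\bv^\top Y\bv=\|\pi_{A,s}(\waug)\|^2$. As in \cite{GH}, let $c_{A,k,s}$ and $C_{A,k,s}$ be the smallest and largest eigenvalues of $Y$. Then
\begin{equation}\label{embedding}
c_{A,k,s}\|\waug\|^2\le\|\pi_{A,s}(\waug)\|^2\le C_{A,k,s}\|\waug\|^2 .
\end{equation}
A vanishing trajectory has $\bx_0=0$ and $\bw=\bx_1-A\bx_0=0$, so $c_{A,k,s}>0$. The assumption $s\ge2$ is also implicit in \cite[Theorem 4]{GH}: for $s=1$ we have $c_{A,k,s}=0$, and the thresholds \eqref{samples} are undefined.

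\subsection{Sampling procedure and regimes}
Let $\bp_0,\dots,\bp_{s-1}$ be probability distributions on $[n]$ with positive entries. At time $t$ the state is read at $m_t\ge1$ nodes $\omega_{1,t},\dots,\omega_{m_t,t}$, with repetitions allowed.
\begin{enumerate}
\item \textbf{Fixed nodes}: For all $t$ we have $\bp_t=\bp_0$, $m_t=m$ and $\omega_{j,t}=\omega_j$, where $\omega_1,\dots,\omega_m$ are independent with distribution $\bp_0$.
\item \textbf{Time-varying nodes}: All the $\omega_{j,t}$ are independent, and $\omega_{j,t}$ has distribution $\bp_t$.
\end{enumerate}
The matrix $\mathcal S$ extracts the values $\bx_t(\omega_{j,t})$ from the trajectory. The diagonal matrices $\mathcal P$ and $\mathcal W$ multiply each such value by $\bp_t(\omega_{j,t})^{-1/2}$ and $m_t^{-1/2}$, respectively. Hence
\begin{equation}\label{energy}
\|\WPS\pi_{A,s}(\waug)\|^2=\bv^\top X\bv,
\qquad
X:=\sum_{t=0}^{s-1}\sum_{j=1}^{m_t}\frac{G_{t,\omega_{j,t}}}{m_t\,\bp_t(\omega_{j,t})}.
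\end{equation}

\begin{definition}[Graph spectral weighted coherence \cite{GH}]
The coherences in regimes 1 and 2 are
\[
\nu^{(1)}=\max_{\ell\in[n]}\frac{\big\|\sum_{t=0}^{s-1}G_{t,\ell}\big\|_2}{\bp_0(\ell)},
\qquad
\nu^{(2)}(t)=\max_{\ell\in[n]}\frac{\|G_{t,\ell}\|_2}{\bp_t(\ell)}
=\max_{\ell\in[n]}\frac{\|T_t^\top\be_\ell\|^2}{\bp_t(\ell)}.
\]
\end{definition}

\subsection{Two bounds for the trace exponential}
The proof needs one lemma. It places the trace exponential between two expressions that are affine in $Z$.

\begin{lemma}\label{lem:trace}
Let $H$ and $Z$ be symmetric matrices of the same size, and let $u\in\R$. Then
\begin{equation}\label{lower}
\tr e^{H+uZ}\ge\tr e^H+u\tr(Ze^H).
\end{equation}
If $0\preceq Z\preceq I$, then also
\begin{equation}\label{upper}
\tr e^{H+uZ}\le\tr e^H+(e^u-1)\tr(Ze^H).
\end{equation}
\end{lemma}

\subsection{Restricted isometry property}
We can now state the main theorem. Conclusion \eqref{RIP} is \cite[Theorem 4]{GH}.

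\begin{theorem}\label{thm:main}
Let $\delta,\epsilon\in(0,1)$. Suppose, in regime 1 and regime 2 respectively, that
\begin{equation}\label{samples}
m\ge\frac{3\nu^{(1)}}{c_{A,k,s}\delta^2}\log\frac{4k}{\epsilon},
\qquad
m_t\ge\frac{3\nu^{(2)}(t)}{c_{A,k,s}\delta^2}\log\frac{4k}{\epsilon}\quad(0\le t\le s-1).
\end{equation}
Then, with probability at least $1-\epsilon$, every $\waug\in\operatorname{span}(\widetilde U_k)$ satisfies
\begin{equation}\label{relative}
(1-\delta)\|\pi_{A,s}(\waug)\|^2\le\|\WPS\pi_{A,s}(\waug)\|^2\le(1+\delta)\|\pi_{A,s}(\waug)\|^2,
\end{equation}
and consequently
\begin{equation}\label{RIP}
(1-\delta)c_{A,k,s}\|\waug\|^2\le\|\WPS\pi_{A,s}(\waug)\|^2\le(1+\delta)C_{A,k,s}\|\waug\|^2 .
\end{equation}
\end{theorem}

\begin{remark}
The inequality in \eqref{mgf} below holds for any independent matrices with $0\preceq Z_i\preceq I$. It is the estimate for which Lieb's theorem is used in the proof of \cite[Theorem 1.1]{Tropp12}. That theorem, in its real form, follows from it by Markov's inequality with $u=\log(1\pm\delta)$.
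\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[The proof of Lemma~\ref{lem:trace}]
Put $K=H+uZ$ and $f(u)=\tr e^K$. Differentiating the exponential series term by term and using the cyclicity of the trace, we get
\[
f'(u)=\tr(Ze^K),\qquad f''(u)=\sum_{a,b\ge0}\frac{\tr(ZK^aZK^b)}{(a+b+1)!}.
\]
Fix $u$ and evaluate these traces in an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_i$. Then
\[
f''(u)=\sum_{i,j}Z_{ij}^2\sum_{a,b\ge0}\frac{\kappa_j^a\kappa_i^b}{(a+b+1)!}
=\sum_{i,j}Z_{ij}^2\,\frac{e^{\kappa_i}-e^{\kappa_j}}{\kappa_i-\kappa_j},
\]
where the quotient means $e^{\kappa_i}$ if $\kappa_i=\kappa_j$. This quotient is the average of the convex function $e^x$ between $\kappa_i$ and $\kappa_j$, so it lies between $0$ and $(e^{\kappa_i}+e^{\kappa_j})/2$. Therefore
\begin{equation}\label{second}
0\le f''(u)\le\sum_{i,j}Z_{ij}^2e^{\kappa_i}=\tr(Z^2e^K).
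\end{equation}
In particular $f$ is convex, so $f(u)\ge f(0)+uf'(0)$. This is \eqref{lower}.

If $0\preceq Z\preceq I$, then $Z^2\preceq Z$. Since $e^K\succeq0$, \eqref{second} gives $f''\le f'$, so $e^{-u}f'(u)$ is nonincreasing. Hence the derivative of $f(u)-(e^u-1)f'(0)$, which equals $e^u\big(e^{-u}f'(u)-f'(0)\big)$, is nonnegative for $u\le0$ and nonpositive for $u\ge0$. That function is therefore largest at $u=0$. This is \eqref{upper}.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:main}]
Put $\mu=3\delta^{-2}\log(4k/\epsilon)$.

\smallskip
\emph{Step 1: Normalization.} Group the terms of \eqref{energy} by the draw on which they depend. This writes $X$ as a sum of independent matrices $X_1,\dots,X_N$, namely
\[
\frac{\sum_{t}G_{t,\omega_j}}{m\,\bp_0(\omega_j)}\quad\text{in regime 1},
\qquad
\frac{G_{t,\omega_{j,t}}}{m_t\,\bp_t(\omega_{j,t})}\quad\text{in regime 2}.
\]
The weights cancel the probabilities, so $\E X=\sum_{t,\ell}G_{t,\ell}=Y$. By the definition of the coherences and \eqref{samples}, $\|X_i\|_2\le c_{A,k,s}/\mu$, and hence $0\preceq\mu X_i\preceq Y$. The independent $2k\times2k$ matrices $Z_i:=\mu Y^{-1/2}X_iY^{-1/2}$ thus satisfy
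\[
0\preceq Z_i\preceq I,\qquad \sum_{i=1}^N\E Z_i=\mu I .
\]

\emph{Step 2: Replacement.} Let $u\in\R$ and let $H$ be a fixed symmetric matrix. Take expectations in \eqref{upper}, and then apply \eqref{lower} with $\E Z_i$ and $e^u-1$ in place of $Z$ and $u$. This gives
\[
\E\tr e^{H+uZ_i}\le\tr e^H+(e^u-1)\tr\big((\E Z_i)e^H\big)\le\tr e^{H+(e^u-1)\E Z_i}.
\]
For $i=1,\dots,N$ in turn, use this conditionally on $H=(e^u-1)\sum_{j<i}\E Z_j+u\sum_{j>i}Z_j$, which is independent of $Z_i$. Each use replaces one term $uZ_i$ by $(e^u-1)\E Z_i$, so
\begin{equation}\label{mgf}
\E\tr\exp\Big(u\sum_iZ_i\Big)\le\tr\exp\Big((e^u-1)\sum_i\E Z_i\Big).
\end{equation}
By Step 1, the right side equals $2k\,e^{\mu(e^u-1)}$.

\smallskip
\emph{Step 3: Markov's inequality.} Let $\Delta=\sum_iZ_i-\mu I$. For $|u|\le1$ the exponential series gives $e^u-1-u\le(e-2)u^2\le\frac34u^2$, so \eqref{mgf} yields $\E\tr e^{u\Delta}\le2k\,e^{3\mu u^2/4}$. Take $u=2\delta/3$. If $\|\Delta\|_2\ge\delta\mu$, then $\tr e^{u\Delta}+\tr e^{-u\Delta}\ge e^{u\delta\mu}$. Hence
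\[
\mathbb P\{\|\Delta\|_2\ge\delta\mu\}\le4k\,e^{3\mu u^2/4-u\delta\mu}=4k\,e^{-\mu\delta^2/3}=\epsilon .
\]
Since $\Delta=\mu(Y^{-1/2}XY^{-1/2}-I)$, outside this event we have $(1-\delta)Y\preceq X\preceq(1+\delta)Y$. By \eqref{energy} this is \eqref{relative}, and \eqref{RIP} follows from \eqref{embedding}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

\bibitem{ACMT} A.~Aldroubi, C.~Cabrelli, U.~Molter, and S.~Tang. Dynamical sampling. \emph{Appl. Comput. Harmon. Anal.}, 42:378--401, 2017.

\bibitem{ADK} A.~Aldroubi, J.~Davis, and I.~Krishtal. Dynamical sampling: time-space trade-off. \emph{Appl. Comput. Harmon. Anal.}, 34:495--503, 2013.

\bibitem{AK} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. In \emph{Proc. 39th ACM Symposium on Theory of Computing}, 2007.

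\bibitem{Bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4:384--414, 2010.

\bibitem{GH} L.~Gong and L.~Huang. Randomized space-time sampling for affine graph dynamical systems. arXiv:2509.16818, 2025.

\bibitem{HNT} L.~Huang, D.~Needell, and S.~Tang. Robust estimation of smooth graph signals from randomized space-time samples. \emph{Inf. Inference}, 13, 2024. Preprint version: arXiv:2109.14079.

\bibitem{JN} A.~Juditsky and A.~Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

\bibitem{KKS} T.~Kaufman, R.~Kyng, and F.~Sold\`a. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. arXiv:2111.02177, 2021.

\bibitem{Lieb} E.~H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.}, 11:267--288, 1973.

\bibitem{LV} Y.~M. Lu and M.~Vetterli. Spatial super-resolution of a diffusion field by temporal oversampling in sensor networks. In \emph{Proc. IEEE ICASSP}, 2009.

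\bibitem{MJCFT} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42:906--945, 2014.

\bibitem{Nesterov} Yu.~Nesterov. Smoothing technique and its applications in semidefinite optimization. \emph{Math. Program.}, 110:245--259, 2007.

\bibitem{Oliveira} R.~I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

\bibitem{PTGV} G.~Puy, N.~Tremblay, R.~Gribonval, and P.~Vandergheynst. Random sampling of bandlimited signals on graphs. \emph{Appl. Comput. Harmon. Anal.}, 44:446--475, 2018.

\bibitem{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40:1913--1926, 2011.

\bibitem{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

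\bibitem{Tropp26} J.~A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

\bibitem{TRW} K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.}, 6:995--1018, 2005.

\end{thebibliography}
\end{document}
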